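# The Price of Score Correlations: Sharp Limits for Softmax Optimization Beyond Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted softmax can be minimized exactly over independent score intervals, but intervals discard the correlations between scores. We ask which linear correlations a verifier can afford to keep, and answer this for every family of linear constraints. The optimum can be approximated arbitrarily well in polynomial time for two kinds of families, one solved by convex optimization and the other by minimum cuts. For every other family, approximation is NP-hard. We also characterize the families whose optimum always lies at a vertex. For the two standard hard families we determine the unavoidable loss exactly. Unless P = NP, the best polynomial-time error on score polytopes of width $\Delta$ is $\tanh(\frac14\ln\kappa)$ times the range of the coefficients. Here $\kappa=\cosh(\Delta/2)$ for octagons, and $\kappa$ is Specht's ratio at $e^\Delta$ for general polytopes.

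## 1 Introduction

Attention verifiers no longer need to relax softmax over a box. Rezazadeh and Gholami Davoodi [1] show that

$$L_{\rm box}=\min_{s\in\mathcal B}c^\top\operatorname{softmax}(s),\qquad \mathcal B=\prod_{j=1}^K[\ell_j,u_j],$$

is attained at a vertex and can be found by sorting. No sound bound that sees only the intervals can do better, and they suggest correlated score polytopes as a next step.

Correlations matter. If $s_1=s_2\in[0,1]$ and $c=(0,1)$, the objective is always $0.5$, while the box certifies only $0.269$. But extra information helps only if it can be processed. We therefore ask: *which correlations preserve vertex exactness, which preserve efficient optimization, and how much must every efficient verifier lose on the rest?*

The first two answers depend only on the signs and the sum of each constraint's coefficients, and neither property implies the other. The third has a closed form for octagons and for general polytopes. Table 1 gives examples.

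**Table 1.** Constraints added to a box of width $\Delta$, with $c\in[0,1]^K$. The last column is the infimum of the worst-case error over polynomial-time sound bounds, assuming P ≠ NP. The function $S$ is defined in Section 4.

| Constraints | Vertex-exact? | Accuracy $\varepsilon$ | Best error |
|---|---|---|---|
| $s_i-s_j\le b$ (zones) | Yes | poly$(\log 1/\varepsilon)$ | $0$ |
| $s_i\le b+\frac12(s_j+s_k)$ | No | poly$(\log 1/\varepsilon)$ | $0$ |
| $s_i\le b+2s_j$ | Yes | poly$(1/\varepsilon)$; weakly NP-hard | $0$ |
| $s_i+s_j\le b$ | Yes | NP-hard | $\tanh(\frac14\ln\cosh\frac\Delta2)$ |
| $\pm s_i\pm s_j\le b$ (octagons) | No | NP-hard | $\tanh(\frac14\ln\cosh\frac\Delta2)$ |
| All linear inequalities | No | NP-hard | $\tanh(\frac14\ln S(\Delta))$ |

**Contributions.**

- We characterize the constraint families for which the vertex theorem of [1] holds.
- We prove a complexity trichotomy covering every family of linear constraints.
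- We give matching upper and lower bounds for octagons and general polytopes, at every score width.

**Positioning.** Score differences have been used to bound individual softmax weights [2, 3, 4]. The closest complexity results are those of Ataei [5]. That work proves NP-hardness of head certification through the bilinear query–key product, and rules out an error of $1/200$ of the output range at score widths in $[1.12,2]$. It also gives a conic relaxation whose gap is of exactly second order, later extended to deep networks [6].

Our input model differs: the scores obey linear constraints, and softmax is the only nonlinearity. In this model we show that a second-order error is forced on every polynomial-time method, however small the width, and we find the exact optimal error. Appendix A credits the techniques we use.

## 2 Problem Setup

As in [1], write

$$F_c(s)=c^\top\operatorname{softmax}(s)=R(e^s),\qquad R(y)=\frac{\sum_jc_jy_j}{\sum_jy_j}.$$

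After an affine rescaling, $c\in[0,1]^K$.

A *template* is a vector $a\in\mathbb Q^k$ with no zero entries. An *interface* $\Gamma$ is a set of templates. A *$\Gamma$-polytope* is a nonempty set $P$ obtained by intersecting a box with finitely many inequalities

$$a_1s_{j_1}+\dots+a_ks_{j_k}\le b,\qquad a\in\Gamma,\quad j_1,\dots,j_k\text{ distinct}.$$

Its *width* is $\max_j(u_j-\ell_j)$, and $\Delta$ is a rational upper bound on the width. As in [1], an interval may be a single point, and we then call its score *pinned*. All data are rational, with encoding length $N$. The quantity to be bounded is

$$L_P=\min_{s\in P}F_c(s).$$

We distinguish three kinds of templates.

- A template is **averaging** if it has no positive entry, or has exactly one positive entry and a nonnegative sum. Its inequalities read $\sum_j\omega_js_j\ge b$ or $s_i\le b+\sum_j\omega_js_j$, with $\omega_j>0$ and $\sum_j\omega_j\le1$.
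- A template $a$ is **reverse averaging** if $-a$ is averaging.
- A template is **monotone** if no two of its entries have the same sign. Apart from interval bounds, its inequalities read $s_i\le b+\theta s_j$ with $\theta>0$.

An interface has one of these properties if all its templates do. It is *vertex-exact* if, for every $c$ and every $\Gamma$-polytope $P$, some vertex of $P$ attains $L_P$.

## 3 Exact Softmax Optimization over Score Polytopes

Each result is followed by its main idea. The proofs are in Appendix B.

**Theorem 3.1 (Vertex exactness).** *An interface is vertex-exact if and only if it is reverse averaging.*

In the coordinates $y=e^s$, a reverse averaging inequality removes a convex set. Any point that is not a vertex can then move both ways along a straight line, and $R$ is monotone along lines.

**Theorem 3.2 (Trichotomy).** *Fix an interface $\Gamma$, and consider computing $L_P$ within $\varepsilon$ on $\Gamma$-polytopes of width at most $\Delta$.*

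1. *If $\Gamma$ is averaging, this takes time $\operatorname{poly}(N,\Delta,\log(1/\varepsilon))$.*
2. *If $\Gamma$ is monotone but not averaging, it takes time $\operatorname{poly}(N,\Delta,1/\varepsilon)$. For every fixed $\Delta>0$, it is NP-hard when $\varepsilon$ is given in binary.*
3. *Otherwise there is $\varepsilon_\Gamma>0$ such that, for every fixed $\Delta>0$, it is NP-hard for $\varepsilon=\varepsilon_\Gamma\min(\Delta,1)^2$.*

Averaging constraints make $\exp(P)$ convex, and monotone constraints make $P$ a lattice. A non-averaging template yields a switch, meaning a score that the objective drives to one of two values. A non-monotone template can forbid two switches from being on together. With both, one can encode Independent Set.

A template of length at least two is both averaging and reverse averaging exactly when it is a multiple of $(1,-1)$. The two theorems therefore give the following.

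**Corollary 3.3 (Maximality of zones).** *Unless P = NP, zones form the unique largest interface that is vertex-exact and solvable in time $\operatorname{poly}(N,\Delta,\log(1/\varepsilon))$.*

For a zone $s_i-s_j\le b_{ij}$, the substitution $t=1/\sum_j e^{s_j}$, $z=te^s$ gives a single linear program:

$$L_P=\min\Big\{c^\top z:\ \sum_jz_j=1,\quad te^{\ell_j}\le z_j\le te^{u_j},\quad z_i\le e^{b_{ij}}z_j\Big\}.$$

## 4 Optimal Polynomial-Time Attention Bounds

On a hard interface, the loss is most simply measured in odds. The map

$$\psi_\kappa(r)=\frac{\kappa r}{1-r+\kappa r}$$

multiplies the odds $r/(1-r)$ by $\kappa$. We say that $\Gamma$ has **price $\kappa$ at width $\Delta$** if both of the following hold on $\Gamma$-polytopes of width at most $\Delta$.

- **(a)** Some quantity $\widehat L$, computable within $\varepsilon$ in time $\operatorname{poly}(N,1/\varepsilon)$, satisfies $L_{\rm box}\le\widehat L\le L_P\le\psi_\kappa(\widehat L)$.
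- **(b)** For all constants $0<p<q<1$ with $q<\psi_\kappa(p)$, it is NP-hard to distinguish $L_P\le p$ from $L_P\ge q$.

Thus the guarantee in (a) cannot be improved at any level $p$.

For general polytopes, let $\sigma_j$ be the chord of the exponential on $[\ell_j,u_j]$, and use the secant relaxation

$$L_{\rm sec}=\min\{R(y):\ s\in P,\ \ e^{s_j}\le y_j\le\sigma_j(s_j)\text{ for all }j\}.$$

For fixed $s$, this is the box problem of [1]. Its threshold structure assigns chords to the cheap tokens and exact exponentials to the expensive ones.

The largest ratio of a chord to the exponential on an interval of length $\Delta$ is Specht's ratio [7]:

$$S(\Delta)=\max_{0\le\alpha\le1}\frac{1-\alpha+\alpha e^\Delta}{e^{\alpha\Delta}}=\frac{e^{t-1}}{t},\qquad t=\frac{\Delta}{e^\Delta-1}.$$

**Theorem 4.1 (Price of general polytopes).** *Every interface containing $(1,1,-1)$ and $(-1,-1,1)$ has price $S(\Delta)$ at every width $\Delta>0$. The bound $L_{\rm sec}$ attains it.*

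**Theorem 4.2 (Price of octagons).** *Every interface that contains $(1,1)$ and has only templates of length at most two has price $\cosh(\Delta/2)$ at every width $\Delta>0$. A bound computed by minimum cuts attains it.*

Both lower bounds come from polytopes in which it is hard to tell whether the scores can spread to the ends of their intervals.

**Corollary 4.3 (Computational optimality).** *Assume P ≠ NP, and let $\Gamma$ have price $\kappa>1$ at width $\Delta$. Over polynomial-time procedures $G$ with $G(c,P)\le L_P$,*

$$\inf_G\ \sup_{c,P}\,\big(L_P-G(c,P)\big)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tanh\big(\tfrac14\ln\kappa\big).$$

For both theorems this error is asymptotic to $\Delta^2/32$ as $\Delta\to0$. At $\Delta=1$ it is $0.0300$ for octagons and $0.0308$ for general polytopes. On narrow boxes, pairwise sums are therefore almost as costly as arbitrary linear constraints.

The soundness proof of Vertex-CROWN in [1] needs only a valid lower bound for each row. Any of our bounds, with its numerical tolerance subtracted, can replace $L_{\rm box}$ there.

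## 5 Limitations

The results concern one attention row with fixed coefficients, and we report no experiments. The lower bounds are worst-case statements with growing $K$. We do not claim that trained networks produce the hard polytopes.

For hard interfaces outside Theorems 4.1 and 4.2, we obtain the order $\Theta(\Delta^2)$ of the optimal error as $\Delta\to0$, but not its constant. We do not determine the price of zonotopes given by generators.

The lower bound in Theorem 4.2 uses a recent preprint [8]. It also follows from the Unique Games Conjecture by [9]. All other hardness inputs are classical.

## 6 Conclusion

Vertex exactness and efficient optimization, which hold together on boxes, separate once scores are correlated. Pairwise differences preserve both. Averaging and monotone constraints each remain efficiently approximable, and every other interface forces a positive error unless P = NP. On general score polytopes, no polynomial-time method then has a better worst-case guarantee than the secant bound.

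## A Extended Related Work

The algorithmic tools are established ones. Enclosing the exponential between itself and its chord is standard in softmax verification [3, 5]. Linearizing a ratio at a trial value is Dinkelbach's method [10], and the zone program uses the Charnes–Cooper substitution. The extreme-point argument follows reverse convex programming [11]. The minimum-cut formulation follows [12, 13], and the doubling of variables comes from [14].

Our weak NP-hardness proof specializes the hardness theorem of [15] to zones, using a construction in the spirit of [16, 17]. Encoding two-prover games in nonlinear programs goes back to [18, 19]. The contributions here are the two classifications and the two exact prices.

## B Proof Details

### B.1 Common tools

**(F1) Continuity.** The value $F_c(s)$ is 1-Lipschitz in each of $s$ and $c$ for the maximum norm. For $s$, this follows from $\partial_jF_c=\operatorname{softmax}(s)_j(c_j-F_c)$.

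**(F2) Hoffman's bound** [20, Theorem 10.5]. Suppose a point violates each inequality of a nonempty polytope of encoding length $N$ by at most $d$. Then it lies within distance $2^{\operatorname{poly}(N)}d$ of the polytope.

**(F3) Bisection.** Let $Y\subseteq\exp(\mathcal B)$ be compact and nonempty, let $\rho^*=\min_YR$, and put

$$V(\rho)=\min_{y\in Y}\frac{\sum_j(c_j-\rho)y_j}{\sum_je^{\ell_j}}.$$

Since $\sum_jy_j\ge\sum_je^{\ell_j}$, the value $V(\rho)$ has the sign of $\rho^*-\rho$, and $|V(\rho)|\ge|\rho^*-\rho|$. Hence $O(\log(1/\varepsilon))$ evaluations of $V$, each within $\varepsilon/2$, locate $\rho^*$ within $\varepsilon$. In the coordinates $s-\ell$, all weights lie in $[-1,1]$ and all exponentials in $[1,e^\Delta]$. So $\operatorname{poly}(N,\Delta,\log(1/\varepsilon))$ bits of precision suffice.

**(F4) Exponential sums.** Let $\Phi(s)=\sum_jw_je^{s_j}$ with $|w_j|\le W$, and set $c_j=\frac12+\frac{w_j}{2W}$. Then

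$$F_c(s)-\frac12=\frac{\Phi(s)}{2W\sum_je^{s_j}}.$$

Constant terms of $\Phi$ are supplied by scores pinned at $0$. If all scores are at most $1$, then $L_P-\frac12$ has the sign of $\min_P\Phi$ and has magnitude at least $|\min_P\Phi|/(2eWK)$.

We can also use any subvector of a template, by placing pinned zeros in its other positions.

### B.2 Proof of Theorem 3.1

*Step 1: sufficiency.* Let $\Gamma$ be reverse averaging. The linear form $\sum_j(c_j-L_P)y_j$ has minimum zero on the compact set $\operatorname{conv}(\exp P)$. It therefore vanishes at an extreme point. This point has the form $e^{s^*}$ with $s^*\in P$, so $s^*$ minimizes $F_c$.

Suppose $s^*$ is not a vertex. Then some $v\ne0$ is annihilated by the linear part of every inequality active at $s^*$. Define

$$s_j(t)=s_j^*+\ln(1+tv_j).$$

Consider an active inequality with template $a$, counting box bounds as templates of length one, and number its scores $1,\dots,k$. If $a$ has no negative entry, then

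$$\sum_ra_r\ln(1+tv_r)\le t\sum_ra_rv_r=0.$$

Otherwise rescale to $a=(-1,\omega_2,\dots,\omega_k)$ with $\sum_r\omega_r\le1$, so that $v_1=\sum_{r\ge2}\omega_rv_r$. Jensen's inequality, with the remaining weight placed at $1$, gives

$$\sum_{r\ge2}\omega_r\ln(1+tv_r)\le\ln(1+tv_1).$$

Thus $s(t)\in P$ for all small $|t|$. But $e^{s^*}$ is the midpoint of $e^{s(t)}$ and $e^{s(-t)}$, contradicting extremality.

*Step 2: necessity.* Let $a\in\Gamma$ fail to be reverse averaging. By (F4), it suffices to find a nonnegative exponential sum on a $\Gamma$-polytope whose only zero is not a vertex.

Suppose $a$ has two negative entries $-\alpha,-\beta$. Impose $\alpha s_1+\beta s_2\ge0$ on $[-1,1]^2$. Then

$$\alpha(e^{s_1}-1)+\beta(e^{s_2}-1)\ge\alpha s_1+\beta s_2\ge0.$$

The left side vanishes only at the origin, which is not a vertex.

Otherwise rescale to $a=(-1,\omega_1,\dots,\omega_r)$ with $\theta=\sum_i\omega_i>1$. Take scores $s,t_1,\dots,t_{r+1}$. Let $C$ be the cone defined by $\sum_i\omega_it_{\pi(i)}\le s$ for all injections $\pi:[r]\to[r+1]$. With bars denoting averages over the $t_i$, put

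$$\Phi=e^s-1-\theta\big(\overline{e^t}-1\big)=\Lambda+Q+O(\|(s,t)\|^3),$$

where $\Lambda=s-\theta\bar t$ and $Q=\frac12(s^2-\theta\,\overline{t^2})$.

The form $\Lambda$ is the average slack of the inequalities. It is nonnegative on $C$ and vanishes only when all of them are tight. Exchanging one $t_i$ for the unused one shows that this happens exactly on the line spanned by $(\theta,1,\dots,1)$. On that line, $Q$ is positive away from the origin, because $\theta^2>\theta$.

By compactness there are $M,\gamma>0$ with $M\Lambda+Q\ge\gamma$ on the unit vectors of $C$. Hence $\Lambda+Q\ge\gamma\|(s,t)\|^2$ on $C$ whenever $\|(s,t)\|\le1/M$. In a small box centered at the origin, $\Phi$ is therefore positive on $C\setminus\{0\}$. The origin is not a vertex, since the line passes through it. ∎

### B.3 Proof of Theorem 3.2: algorithms

*Step 1: averaging interfaces.* Relax every inequality, including the box bounds, by $\delta=\varepsilon2^{-\operatorname{poly}(N)}$. By (F1) and (F2), the optimum changes by at most $\varepsilon/2$. The new polytope contains a cube of radius $\delta2^{-\operatorname{poly}(N)}$ around any point of $P$, and linear programming finds such a point.

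In the coordinates $y=e^{s-\ell}$, each constraint reads

$$1\le C\prod_jy_j^{\omega_j}\qquad\text{or}\qquad y_i\le C\prod_jy_j^{\omega_j},$$

with $C>0$ and $\sum_j\omega_j\le1$. The right sides are concave, so the feasible set is a convex body. It has known inner and outer balls and a polynomial-time weak membership test.

A linear function can be minimized over such a body in time polynomial in the dimension and in the encoding lengths of the balls, the objective and the accuracy [21, §4.3]. Apply (F3).

*Step 2: lattices.* We prove a slightly more general statement for later use. Suppose that, after negating some coordinates, $P$ is closed under coordinatewise maximum and minimum. Monotone inequalities give this property without any negation. Call the resulting coordinates $x$.

Place a grid of step $\varepsilon/2$ in each interval, starting at its lower end. For $x\in P$, let $I(x)$ be the set of pairs $(j,t)$ such that $t$ is a grid point of interval $j$ and $x_j\ge t$.

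Create a node $\nu=(j,t)$ whenever $\{x\in P:x_j\ge t\}$ is nonempty. This set has a least element $m^\nu$, computable by linear programming. Let $m^0$ be the least element of $P$. Draw arcs from $\nu$ to every node of $I(m^\nu)$.

Every $I(x)$ contains $I(m^0)$ and is closed under the arcs. Conversely, let $I$ have these two properties. The maximum $x$ of $m^0$ and all $m^\nu$ with $\nu\in I$ lies in $P$, and

$$I(x)=I(m^0)\cup\bigcup_{\nu\in I}I(m^\nu)=I.$$

Rounding $x$ down to the grid changes $F_c$ by at most $\varepsilon/2$. By telescoping, any separable function of the rounded point is a sum of node weights over $I(x)$. So $V(\rho)$, taken over the rounded points, is a minimum-weight closure problem on $O(K(1+\Delta/\varepsilon))$ nodes. One minimum cut solves it [12]. Apply (F3). ∎

### B.4 Proof of Theorem 3.2: hardness in case 2

Here $\Gamma$ allows $s_i\le b+\theta s_j$ for some $\theta>1$. We reduce from Partition: given positive even integers $d_1,\dots,d_n$, decide whether some signed sum $\sum_i\pm d_i$ vanishes. Below, "poly" refers to the length of this instance.

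*Step 1: encoding signed sums.* Put $A=\sum_id_i$ and $d_0=0$. For $0\le i\le n$, let

$$v_i=2A\cdot3^{n-i},\qquad v_i'=v_i+d_i.$$

Then $v_i-\sum_{j>i}v_j\ge2A$. In both sequences, each term therefore exceeds the sum of the later terms.

A *chain* for $v$ is a sequence $t_0,\dots,t_{n+1}$ with $t_{i+1}\ge|t_i-v_i|$ and $t_{n+1}=0$. By telescoping,

$$E_v(t):=\sum_{i=0}^n(2v_it_i-v_i^2)-t_0^2=\sum_{i=0}^n\big(t_{i+1}^2-(t_i-v_i)^2\big)\ge0.$$

Equality means $t_i=v_i\pm t_{i+1}$ for every $i$. Every choice of signs gives nonnegative $t_i$, and hence a chain. So a chain with $E_v=0$ starts at $t_0$ exactly when $t_0=v_0\pm v_1\pm\dots\pm v_n$. The same holds for $v'$.

Take chains $t$ for $v$ and $t'$ for $v'$ with $t_0=t_0'$, and let $Q=\frac12(E_v(t)+E_{v'}(t'))$. Then $Q$ can vanish exactly when

$$\sum_{i\ge1}\epsilon_iv_i=\sum_{i\ge1}\epsilon_i'(v_i+d_i)$$

for some sign vectors $\epsilon,\epsilon'$. If $\epsilon\ne\epsilon'$, then $|\sum_i(\epsilon_i-\epsilon_i')v_i|\ge4A$, and the equation fails. Thus $Q$ can vanish exactly when Partition has a solution.

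*Step 2: passing to a zone.* Write $t_i=t_i^+-t_i^-$. Impose $t_0^-=0$, $t_{n+1}^+\le t_{n+1}^-$, and

$$t_{i+1}^+\ge t_i^+-\tfrac{v_i}2,\quad t_{i+1}^-\le t_i^-+\tfrac{v_i}2,\quad t_{i+1}^+\ge t_i^-+\tfrac{v_i}2,\quad t_{i+1}^-\le t_i^+-\tfrac{v_i}2.$$

These imply the chain conditions. Conversely, every chain lifts by $t_i^\pm=(t_0\pm t_i)/2$.

Do the same for $t'$, sharing the variable $t_0^+$. Restrict all variables to $[-H,H]$, where $H=\sum_iv_i'$. This retains all pairs of chains with $Q=0$. It also retains the pair $t_i=v_i$, $t_i'=v_i'$ for $i\le n$.

We obtain a nonempty zone $Z$ with integer data. By total unimodularity, its vertices are integral. Denote its coordinates by $x$, with $x_1=t_0^+$. Then

$$Q(x)=\lambda_0+\lambda^\top x-x_1^2$$

is concave and has integer coefficients. So $\min_ZQ=0$ if Partition has a solution, and $\min_ZQ\ge1$ otherwise.

*Step 3: simulating the zone.* Let $x$ and $x'$ both range over the box of $Z$, and use the scores $hx_j$ and $\theta hx_j'$ for a small rational $h>0$. Impose $x_j'\le x_j$ for every $j$. For each inequality $x_i\le x_j+b$ of $Z$, impose $x_i'\le x_j+b$. In score coordinates, all of these use the allowed template.

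Put $f_h(x)=(e^{hx}-1)/h$ and

$$\Phi=\lambda_0+\sum_j\lambda_jf_h(x_j)+\sum_jM_j\big(f_h(x_j)-f_{\theta h}(x_j')\big).$$

Here $M_1=2/((\theta-1)h)$, and the other $M_j$ equal a number $M$ chosen below. Suppose $2\theta hH\le\min(\Delta,1)$. The expansion $f_h(x)=x+hx^2/2+O(h^2H^3)$ gives

$$\Phi=Q(x)+\Pi+O\Big(hH^3\big(1+\|\lambda\|_1+\textstyle\sum_{j\ne1}M_j\big)\Big),$$

where $\Pi=\sum_jM_j\big(f_{\theta h}(x_j)-f_{\theta h}(x_j')\big)$ and the implied constant depends only on $\theta$.

Let $d=\sum_j(x_j-x_j')$. The point $x$ violates each inequality of $Z$ by at most $d$. By (F2) and the Lipschitz bound for $Q$ on the box, $Q(x)\ge\min_ZQ-Cd$ with $C=2^{\rm poly}$.

Set $M=2C$. Then choose $h=2^{-\rm poly}$ so that $M_1\ge M$ and the error term is at most $1/4$. Since $f_{\theta h}'\ge1/2$ on $[-H,H]$, we have $\Pi\ge Cd$. Also $\Pi=0$ at the feasible points $x'=x\in Z$. Hence

$$|\min\Phi-\min_ZQ|\le\tfrac14.$$

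Apply (F4) to $\Phi-\frac12$. The sign of $L_P-\frac12$ decides Partition, and its magnitude is at least $2^{-\rm poly}$. ∎

### B.5 Proof of Theorem 3.2: hardness in case 3

Now $\Gamma$ contains a non-averaging template $a$ and a non-monotone template $a'$, possibly equal. Put $D=\min(\Delta,1)$. All constants below depend only on $a$ and $a'$.

*Step 1: a curvature inequality.* For $h,x\in[0,1]$, let

$$g_h(x)=\frac{e^{hx}-1}{e^h-1},\qquad g_0(x)=x.$$

This function is convex and increasing in $x$, has slope at most $2$, and satisfies $g_h(x)\ge x/2$. The function $\phi(t)=t/(1-e^{-t})=\frac t2+\frac t2\coth\frac t2$ has $\phi'\ge\frac12$ for $t>0$. Therefore

$$-\partial_hg_h(x)=g_h(x)\,\frac{\phi(h)-\phi(hx)}h\ge\frac{x(1-x)}4.$$

Integrating gives

$$g_h(x)-g_{h'}(x)\ge\tfrac14(h'-h)\,x(1-x)\qquad(0\le h\le h'\le1).\tag{1}$$

*Step 2: a switch.* We build a gadget with a distinguished score $Dx$, where $x\in[0,1]$. Its cost is an exponential sum that is at least $\gamma Dx(1-x)$, for a constant $\gamma>0$. Cost zero is attainable at both $x=0$ and $x=1$.

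Suppose $a$ has two positive entries $a_1\le a_2$. Add a score $hx'$, with $h=Da_1/a_2$ and $x'\in[0,1]$. The template expresses $x+x'\le1$. By (1), the cost satisfies

$$1-g_D(x)-g_h(x')\ge x-g_D(x)\ge\tfrac D4x(1-x).$$

It vanishes at $(x,x')=(1,0)$ and $(0,1)$.

Otherwise rescale to $a=(1,-\omega_1,\dots,-\omega_r)$ with $\theta=\sum_j\omega_j>1$. Add scores $Dx_j/\theta$ with $x_j\in[0,1]$. The template expresses $x\le\sum_j(\omega_j/\theta)x_j$. By Jensen's inequality and (1), the cost satisfies

$$\sum_j\frac{\omega_j}\theta g_{D/\theta}(x_j)-g_D(x)\ge g_{D/\theta}(x)-g_D(x)\ge\frac D4\Big(1-\frac1\theta\Big)x(1-x).$$

It vanishes when the variables are all $0$ or all $1$.

*Step 3: edges.* Given a graph on $n$ vertices, attach a switch $x_v$ to each vertex $v$. The template $a'$ has two entries of the same sign, with magnitudes $\alpha,\beta$.

- If they are positive, put $z_v=x_v$ and $r_v=g_D(x_v)$.
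- If they are negative, put $z_v=1-x_v$ and $r_v=1-g_D(x_v)$.

In both cases $r_v\le\min(1,2z_v)$, and $r_v=z_v$ when $z_v\in\{0,1\}$. For each edge $vw$, use $a'$ to impose

$$\alpha z_v+\beta z_w\le\max(\alpha,\beta).$$

Indicators of independent sets satisfy these constraints. Conversely, with $\tau=\max(\alpha,\beta)/(\alpha+\beta)<1$, the set $\{v:z_v>\tau\}$ is independent at every feasible point.

Let $\eta=\gamma D(1-\tau)/2$ and $\Phi=\sum_v(\mathrm{cost}_v-\eta r_v)$. A vertex with $z_v\le\tau$ contributes at least $\gamma D(1-\tau)z_v-2\eta z_v=0$. Any other vertex contributes at least $-\eta$. Indicators attain these values, so

$$\min\Phi=-\eta\cdot\mathrm{ind},$$

where $\mathrm{ind}$ is the independence number.

*Step 4: the gap.* By the PCP theorem [22], there are constants $\xi_0<\xi_1$ such that distinguishing $\mathrm{ind}\ge\xi_1n$ from $\mathrm{ind}\le\xi_0n$ is NP-hard. Add $\eta n(\xi_0+\xi_1)/2$ to $\Phi$. Its minimum then has magnitude $\Omega(Dn)$, with opposite signs in the two cases.

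Spread the constant term over $n$ pinned scores, and let all edge constraints share their pinned zeros. Then $K=O(n)$ and $W=O(1/D)$. By (F4), the values of $L_P$ in the two cases are separated by $\Omega(D^2)$. By (F1), rounding $c$ to rationals preserves such a gap. ∎

### B.6 Proofs of Theorems 4.1 and 4.2

*Step 1: comparing odds.* If $y\le y'\le\kappa y$ coordinatewise, then $c^\top y\le c^\top y'$ and $(\mathbf 1-c)^\top y\ge(\mathbf 1-c)^\top y'/\kappa$. Hence

$$R(y)\le\psi_\kappa(R(y')).\tag{2}$$

*Step 2: the secant bound.* The feasible vectors $y$ in the definition of $L_{\rm sec}$ include $\exp(P)$ and lie in $\exp(\mathcal B)$. This gives $L_{\rm box}\le L_{\rm sec}\le L_P$.

For fixed $\alpha$, the function $(1-\alpha)e^{-\alpha\Delta}+\alpha e^{(1-\alpha)\Delta}$ is convex in $\Delta$ with zero derivative at $0$. So $S$ is nondecreasing, and $\sigma_j(s_j)\le S(\Delta)e^{s_j}$. Applying (2) at a minimizer gives $L_P\le\psi_{S(\Delta)}(L_{\rm sec})$.

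Up to normalization, $V(\rho)$ is the minimum over $P$ of

$$\sum_{c_j<\rho}(c_j-\rho)\sigma_j(s_j)+\sum_{c_j\ge\rho}(c_j-\rho)e^{s_j}.$$

This function is convex. The ellipsoid method [21] and (F3) therefore prove (a), for every interface.

*Step 3: the two-variable bound.* Take two copies $s^+,s^-\in\mathcal B$, and duplicate each inequality on a pair $i,j$ as follows.

- If its coefficients have opposite signs, impose it on $(s_i^+,s_j^+)$ and on $(s_i^-,s_j^-)$.
- If they have the same sign, impose it on $(s_i^+,s_j^-)$ and on $(s_i^-,s_j^+)$.

One-variable inequalities apply to both copies. Let $\widehat L$ be the minimum over this polytope of

$$F_{(c,c)}(s^+,s^-)=R(y'),\qquad y'=\tfrac12\big(e^{s^+}+e^{s^-}\big).$$

After negating $s^-$, every inequality is monotone. So Step 2 of B.3 computes $\widehat L$.

We have $y'\in\exp(\mathcal B)$, and $s^+=s^-\in P$ is feasible. Hence $L_{\rm box}\le\widehat L\le L_P$. Averaging the two copies of each inequality shows that $s=(s^++s^-)/2$ lies in $P$. Moreover,

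$$y_j'=e^{s_j}\cosh\frac{s_j^+-s_j^-}2.$$

Now (2) proves (a) with $\kappa=\cosh(\Delta/2)$.

*Step 4: reducing (b) to a sum of exponentials.* Fix $p,q$ as in (b). Their odds ratio $\kappa_0=\frac{q(1-p)}{p(1-q)}$ is less than $\kappa$. Put $Z^*=\max_P\sum_je^{s_j}$. It suffices to prove NP-hardness of distinguishing

$$Z^*\ge AJ\qquad\text{from}\qquad Z^*\le BJ,$$

where $J\ge1$ is a known integer and $A,B$ are constants with $A/B>\kappa_0$.

Indeed, give all existing scores coefficient $0$, and add a score pinned at $\beta$ with coefficient $1$. The odds of the new optimum are $e^\beta/Z^*$. Choose a rational $\beta$ with

$$\frac{q}{1-q}BJ\le e^\beta\le\frac p{1-p}AJ.$$

The admissible $\beta$ form an interval of constant positive length. The two cases become $L_P\le p$ and $L_P\ge q$.

*Step 5: hardness for octagons.* By [8], for every $\eta>0$ it is NP-hard to distinguish $n$-vertex graphs with $\mathrm{ind}\ge(\frac12-\eta)n$ from those with $\mathrm{ind}\le\eta n$. Take scores $s_v\in[0,\Delta]$, with $s_v+s_w\le\Delta$ on every edge.

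In the first case, setting $s_v=\Delta$ on a largest independent set and $s_v=0$ elsewhere gives

$$Z^*\ge n\big(1+(\tfrac12-\eta)(e^\Delta-1)\big).$$

In the second case, the set $\{v:s_v>\Delta/2\}$ is independent, so $Z^*\le n(e^{\Delta/2}+\eta e^\Delta)$. The ratio of these bounds tends to $\cosh(\Delta/2)$ as $\eta\to0$. Step 4 proves Theorem 4.2.

*Step 6: a Label Cover polytope.* A Label Cover instance is a bipartite graph with a map $\pi_{vw}:[r]\to[r]$ on each edge, where $v$ is the left endpoint. A labeling satisfies the edge if $\pi_{vw}$ sends the label of $v$ to that of $w$. For every $\eta>0$ there is a constant $r$ for which it is NP-hard to distinguish the following cases [22, 23].

- **Yes:** some labeling satisfies every edge.
- **No:** every labeling satisfies at most an $\eta$ fraction of the edges.

Give each vertex a probability vector $\mu_v$ on $[r]$, subject to

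$$\mu_w(k)=\mu_v\big(\pi_{vw}^{-1}(k)\big)\qquad\text{for all edges }vw\text{ and labels }k.$$

If this linear system is infeasible, the instance is a No instance, and the reduction outputs a fixed problem with $L_P=1$.

Otherwise take any feasible $\mu$ and draw labels independently from it. The edge $vw$ is satisfied with probability

$$\sum_k\mu_v(k)\mu_w(\pi_{vw}(k))\ge\|\mu_v\|_2^2.$$

In the No case, every feasible $\mu$ therefore satisfies

$$\mathbb E_{vw}\|\mu_v\|_2^2\le\eta.\tag{3}$$

*Step 7: the scores.* Choose a rational $\alpha=m/n\in(0,1)$ with $(1-\alpha+\alpha e^\Delta)e^{-\alpha\Delta}>\kappa_0$. For every edge $vw$ and every function $g:[r]\to[n]$, create a main score

$$s_{vw,g}=\Delta\sum_{k:\,g(k)\le m}\mu_v(k)\in[0,\Delta].$$

Let $J$ be the number of main scores. It is a constant multiple of the number of edges.

In the Yes case, take the point masses of a satisfying labeling. Exactly an $\alpha$ fraction of the main scores equal $\Delta$, and the rest equal $0$. Their exponentials sum to $J(1-\alpha+\alpha e^\Delta)$.

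For any feasible $\mu$ and uniformly random $g$, the score $s_{vw,g}$ has mean $\alpha\Delta$ and variance $\Delta^2\alpha(1-\alpha)\|\mu_v\|_2^2$. Taylor's theorem gives

$$\mathbb E_g\,e^{s_{vw,g}}\le e^{\alpha\Delta}+\tfrac18\Delta^2e^\Delta\|\mu_v\|_2^2.$$

By (3), in the No case the main exponentials sum to at most $J(e^{\alpha\Delta}+\eta\Delta^2e^\Delta/8)$.

*Step 8: using only two templates.* Introduce partial sums and pinned constants $0$ and $1$. Every equation above then becomes a sequence of equations $x+x'=x''$ on distinct variables in $[0,1]$, with each main score represented by $s_{vw,g}/\Delta$.

Represent every other variable $x$, including each $\mu_v(k)$, by an auxiliary score $\Delta x-C$. If there are $K'$ auxiliary scores, take an integer $C\ge\Delta+\ln(K'/\eta)$. Their exponentials then sum to at most $\eta$. All intervals have width at most $\Delta$, and each equation is a pair of inequalities with templates $\pm(1,1,-1)$.

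Step 4 now applies with

$$A=1-\alpha+\alpha e^\Delta,\qquad B=e^{\alpha\Delta}+\eta\big(1+\Delta^2e^\Delta/8\big).$$

For small enough $\eta$ we have $A/B>\kappa_0$. This proves Theorem 4.1. ∎

### B.7 Proof of Corollary 4.3

The function $\psi_\kappa(r)-r$ attains its maximum $E=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on $[0,1]$ at $p=1/(1+\sqrt\kappa)$. Computing $\widehat L$ within $\varepsilon$ and subtracting $\varepsilon$ gives a sound procedure with error at most $E+2\varepsilon$.

Conversely, suppose a sound polynomial-time procedure $G$ has error at most $E'<E$. Choose $q$ with $p+E'<q<\psi_\kappa(p)$. If $L_P\le p$, then $G\le p$. If $L_P\ge q$, then $G\ge q-E'>p$. Comparing $G$ with a fixed rational between $p$ and $q-E'$ solves the NP-hard problem in (b). ∎
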